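# Optimal Curvature Guarantees for Global Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Global Reinforcement Learning (GRL), an agent maximizes the expectation of a set function of its trajectory. For the sum of a submodular reward of curvature $k_Q$ and a supermodular reward of curvature $k^G$, De Santi, Prajapat and Krause proved the approximation ratio $1-\max\{k_Q,k^G\}-k^G/(1-k^G)$. We improve this guarantee and prove matching value-oracle lower bounds. As the horizon $H$ grows, the optimal polynomial-time ratio tends to $1-\max\{k_Q,k^G\}$. In time $n^{H^\theta}$, with $\frac1{d+1}<\theta<\frac1d$, it tends to $\min\{1-k_Q+\gamma k_Q,\,1-k^G\}$. Here $\gamma=1/(d+1)$ for stochastic dynamics, while for deterministic dynamics $\gamma$ is the $d$-th iterate of $x\mapsto1-e^{-x}$ at $1$. In particular, random transitions make submodular planning strictly harder even when their law is known.

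## 1 Introduction

A robot that measures one location twice learns less the second time, while two molecular components may be worth more together than apart. GRL (De Santi et al., 2024) models such effects by a trajectory reward $F=Q+G$, with $Q$ submodular and $G$ supermodular. The main theorem of that paper shows that one semi-gradient step has ratio

$$1-\max\{k_Q,k^G\}-\frac{k^G}{1-k^G}\tag{1}$$

against the best history-dependent policy. This bound is vacuous once $k^G\ge(3-\sqrt5)/2\approx0.38$. For submodular rewards it equals $1-k_Q$, whereas a matroid constraint admits $1-k_Q/e$ (Sviridenko et al., 2017). The accompanying hardness result concerns only $k^G$. This leaves the question:

> *What is the best ratio for given curvatures, and how does it depend on the computation allowed?*

Write the optimal ratio for submodular rewards as $1-k_Q+\gamma k_Q$, and set

$$\alpha_0=1,\qquad \alpha_{d+1}=1-e^{-\alpha_d}.$$

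We obtain the following values of $\gamma$ as $H\to\infty$, where $n$ is the instance size.

| Time or queries | Deterministic dynamics | Stochastic dynamics |
|---|---|---|
| polynomial | $o(1)$ | $o(1)$ |
| $n^K$, $\ \log\log H\ll\log K\ll\log H$ | $(2+o(1))\frac{\log K}{\log H}$ | $(1+o(1))\frac{\log K}{\log H}$ |
| $n^{H^\theta}$, $\ \frac1{d+1}<\theta<\frac1d$ | $\alpha_d+o(1)$ | $\frac1{d+1}+o(1)$ |

Our contributions are:

- Algorithms that improve (1) for submodular, supermodular and mixed rewards, already in polynomial time (Section 6 and Theorem 7.1).
- Unconditional lower bounds that match every entry of the table, including the constants (Theorem 7.2 and Corollary 7.3).
- A separation between the two kinds of dynamics. For $\frac12<\theta<1$, the optimal submodular ratio is $1-k_Q/e$ with deterministic transitions and $1-k_Q/2$ with stochastic ones.

## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$.

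**Controlled Markov Process (CMP).** A CMP has finite state and action sets $\mathcal S,\mathcal A$, known transition probabilities, a start state $s_0$ and a horizon $H\ge2$. Put $v_t=(s_t,t)$. A trajectory is the set $\tau=\{v_1,\dots,v_H\}\subseteq V=\mathcal S\times[H]$, and $\tau_T=\{v_t:t\in T\}$. An initial distribution is modelled by a first transition that ignores the action. The instance size is $n=\max\{|\mathcal S|,|\mathcal A|,H\}$.

**Policies.** A policy may use the entire history and private randomness. It is Markovian if it uses only the current state and time.

**Set Functions.** Write $f(X\mid Y)=f(X\cup Y)-f(Y)$, and identify elements with singletons. The function $f$ is submodular if $f(v\mid Y)$ is non-increasing in $Y\not\ni v$, and supermodular if it is non-decreasing. All rewards are monotone and vanish at $\emptyset$. For monotone submodular $f$, the quantity $f(X\mid Y)$ is non-increasing in $Y$ for every $X$.

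## 3 Global RL under a Query Budget

A Global MDP (GMDP) is a CMP together with a reward $F:2^V\to\mathbb R$. We study BP rewards $F=Q+G$, where $Q$ is submodular, $G$ is supermodular, and each is given by a value oracle. Their curvatures are at most $k_Q,k^G\in[0,1]$, meaning that

$$Q(v\mid X)\ge(1-k_Q)\,Q(v),\qquad (1-k^G)\,G(v\mid X)\le G(v)\qquad(v\notin X).\tag{2}$$

Let $\mathcal J(\pi)=\mathbb E_\pi F(\tau)$, and define $\mathcal J_Q,\mathcal J_G$ likewise. Fix an optimal history-dependent policy $\pi^\star$, of value $\mathcal J^\star$. An algorithm has *ratio* $\rho$ on a class of instances if its output satisfies $\mathbb E\,\mathcal J(\hat\pi)\ge\rho\mathcal J^\star$ on each of them. The suboptimality gap of De Santi et al. is then at most $(1-\rho)\mathcal J^\star$ in expectation.

Running times count real arithmetic operations, random draws and oracle calls. Our lower bounds count only oracle calls, including any that the policy makes during the episode.

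## 4 Relation with Submodular MDPs and Orienteering

The case $G=0$, $k_Q=1$ is the submodular MDP problem. Rohwedder and Zenklusen (2026) approximate it within $O(\log H)$ in time $n^{O(\log H)}$, and within $O(H^\varepsilon)$ in time $n^{O(1/\varepsilon)}$.

With deterministic dynamics it becomes submodular orienteering. Chekuri and Pál (2005) gave a quasi-polynomial logarithmic approximation, noted that guessing several vertices at once improves it, and proved conditional $\log^{1-\varepsilon}$ hardness. After progress by Rohwedder (2026), Belgi and Nutov (2026) reached a logarithmic factor in polynomial time.

These results do not identify an optimal constant. Ours do, for every curvature including $k_Q=1$. For polynomial time and deterministic dynamics, however, the algorithm of Belgi and Nutov gives a better lower-order term than ours.

## 5 Exploiting Curvature

We separate the part of the reward that can be optimized without loss. Define

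$$w(X)=\sum_{v\in X}Q(v),\qquad f=Q-(1-k_Q)w,\qquad G_T(\tau)=G(\tau_T)+\sum_{t\notin T}G(v_t),$$

and for integers $0\le K<H$ put

$$\beta_K=\frac{(1-k^G)H}{H-k^GK}\ \ge\ 1-k^G .$$

**Lemma 5.1 (Decomposition).**

(a) *The function $f$ is monotone submodular, and $0\le f\le Q\le w$. For $\gamma\in[0,1]$,*
$$\gamma f+(1-k_Q)w\ \ge\ (1-k_Q+\gamma k_Q)\,Q .$$

(b) *Always $G_T(\tau)\le G(\tau)$. For every policy $\pi$, some $T\subseteq[H]$ of size $K$ satisfies $\mathbb E_\pi G_T(\tau)\ge\beta_K\mathcal J_G(\pi)$.*

It therefore suffices to collect a fraction $\gamma$ of $f$ while losing nothing on $(1-k_Q)w+G_T$.

## 6 Checkpoint Methods for GRL

Both methods take integers $1\le K<H$ and $d\ge1$, and an accuracy $\varepsilon\in(0,1)$.

**Recursive Trajectory Optimization (RTO).** Suppose the dynamics are deterministic. Let $r=\lceil H^{1/(d+1)}\rceil$ and $N=\lceil2H^2/\varepsilon\rceil$. Lower $d$ if necessary so that $r^d<H\le r^{d+1}$, which only increases $\alpha_d$.

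RTO enumerates a set $T$ of $K$ times, the pairs $\tau_T$ and the last pair $v_H$. It deletes from the time-extended graph all other pairs at times in $T$. On the remaining trajectories, $(1-k_Q)w+G_T$ equals a modular function $\ell$ plus a constant. For each feasible guess, RTO calls $\mathrm{Solve}_d(v_0,v_H,f)$. It returns the result with the largest $F$.

A *piece* from $u$ to $u'$ is a path between these pairs, with $u$ omitted.

> **Algorithm 1: $\mathrm{Solve}_h(u,u',g)$**, for pairs at most $r^{h+1}$ steps apart.
>
> 1. If $h=0$, enumerate all pieces from $u$ to $u'$ and return a maximizer of $g+\ell$.
> 2. Split the time interval into at most $r$ nonempty blocks of length at most $r^h$. Put $\lambda_c=(1-\alpha_{h-1}/N)^{N-c}$.
> 3. For each feasible sequence $u=u_0,u_1,\dots,u'$ of block endpoints, for $c=1,\dots,N$ and for each block $i$, compute
> $$P_{i,c}=\mathrm{Solve}_{h-1}(u_{i-1},u_i,\lambda_cg_{i,c}),\qquad g_{i,c}(X)=\mathbb E_\chi\,g\Big(X\ \Big|\bigcup_{j\ne i,\ \chi_j<c}P_{j,\chi_j}\Big).$$
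> The $\chi_j$ are independent and uniform in $[N]$. The expectation is computed by enumeration.
> 4. Return the piece $\bigcup_iP_{i,\chi_i}$ maximizing $g+\ell$, over all endpoint sequences and all $\chi$.

**Checkpoint Policy Optimization (CPO).** Under random transitions, future endpoints cannot be guessed. CPO instead remembers a few past states, on the following schedule.

**Lemma 6.1 (Memory Schedule).** *Suppose $H<\binom{K+\Lambda}{K}$. There are integers $0\le p(t)<t$, for $t\in[H]$, such that the sets $M_0=\emptyset$ and $M_t=M_{p(t)}\cup\{t\}$ satisfy $|M_t|\le K$ and $M_t\subseteq M_{t-1}\cup\{t\}$. Moreover, each time lies in at most $\Lambda$ of the intervals $I_t=(p(t),t]$.*

Take $\Lambda=d+1$. The *lifted CMP* begins with an extra action that selects a set $T$ of $K$ times. Its state at time $t\ge0$ is

$$z_t=\big(T,\ \tau_{M_t\cup(T\cap[t])}\big).$$

For $t\ge1$, the state $z_t$ contains $v_t$ and is determined by $z_{t-1}$ and $v_t$. It also determines $z_{p(t)}$, which we denote by $z_t^-$. We keep only reachable lifted states, of which there are $Z=n^{O(K)}$. For a local reward $R$ on lifted states, write $R(\pi)=\mathbb E_\pi\sum_{t=1}^HR(z_t)$.

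Let $\pi$ be Markovian on the lifted CMP. Independently for each state $z$ at a time $t\ge1$, draw $Y_z$ from the law of $\tau_{I_t}$ under $\pi$ given $z_t=z$. If $\pi$ never reaches $z$, put $Y_z=\{v_t\}$. Starting from $C_z=\emptyset$ at time $0$, define

$$C_z=C_{z^-}\cup Y_z,\qquad U(z)=f(Y_z\mid C_{z^-}).\tag{3}$$

**Lemma 6.2 (Sampled Semi-gradient).** *Along every lifted trajectory, $\sum_{j=1}^tU(z_j)\ge f(\tau_{[t]})$ for all $t$. Moreover, $\mathbb E\,U(\pi)\le\Lambda\,\mathbb E_\pi f(\tau)$.*

The lifted state retains $\tau_T$, so $G(\tau_T)$ can be paid at time $H$. Hence $(1-k_Q)w+G_T$ is the sum along the trajectory of a nonnegative local reward $\ell$. Dynamic programming on the lifted CMP gives

$$\omega(z)=\max_\pi\Pr\nolimits_\pi(z),\qquad B=\max_\pi\mathbb E_\pi[w(\tau)+G_T(\tau)].$$

Put $\eta=\varepsilon/(2HZ)$ and $N=\lceil64H^4Z^6\varepsilon^{-4}\ln(nZ)\rceil$.

> **Algorithm 2: CPO.** Start from the uniform policy $\pi^1$. For $j=1,\dots,N$:
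>
> 1. Sample $U^j$ from $\pi^j$ by (3), and cap it: $\bar U^j(z)=\min\{U^j(z),\,B/(\eta\,\omega(z))\}$.
> 2. Compute the action values $q^j$ of $\pi^j$ for the local reward $R^j=\bar U^j/\Lambda+\ell$.
> 3. At each $z$, obtain $\pi^{j+1}(\cdot\mid z)$ by an exponential-weights update with gains $q^j(z,\cdot)$, tuned to $N$ rounds and the range $[0,\,2ZB/(\eta\,\omega(z))]$.
>
> Return $\pi^j$ for a uniformly random $j\in[N]$.

## 7 Approximation Guarantees and Hardness

### 7.1 How much do checkpoints gain?

**Theorem 7.1 (Approximation Guarantees).** *Let $F=Q+G$ satisfy (2). Let $1\le K<H$ and $d\ge1$ be integers, and let $\varepsilon\in(0,1)$.*

*i) An optimal Markovian policy $\hat\pi$ for the local reward $(1-k_Q)Q(v)+G(v)$ satisfies*
$$\mathcal J(\hat\pi)\ge(1-k_Q)\mathcal J_Q(\pi^\star)+(1-k^G)\mathcal J_G(\pi^\star).$$

*ii) If $\binom{K+d+1}{K}>H$, then CPO runs in time $n^{O(K)}\varepsilon^{-4}$ and*
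$$\mathbb E\,\mathcal J(\hat\pi)\ge\Big(1-k_Q+\frac{k_Q}{d+1}\Big)\mathcal J_Q(\pi^\star)+\beta_K\mathcal J_G(\pi^\star)-\varepsilon\mathcal J^\star .$$

*iii) If the dynamics are deterministic and $K\ge(d+1)\lceil H^{1/(d+1)}\rceil$, then RTO runs in time $(n/\varepsilon)^{O(K)}$. For an optimal trajectory $\tau^\star$, its output satisfies*
$$F(\hat\tau)\ge(1-k_Q+\alpha_dk_Q)\,Q(\tau^\star)+\beta_K\,G(\tau^\star)-\varepsilon\mathcal J^\star .$$

The proofs are in Appendices A and B.

**Discussion.** Part *i* is elementary and already removes the last term of (1). At $k_Q=k^G=1/3$, it raises the ratio from $1/6$ to $2/3$.

For constant $K$, part *ii* applies with $d+1=\lceil KH^{1/K}\rceil$. It thus exceeds both $1-k_Q$ and $1-k^G$ in polynomial time, for curvatures in $(0,1)$. For $K=\lceil\log^2H\rceil$, it gives $d=O(\log H/\log\log H)$. At $k_Q=1$, this improves the factor of Rohwedder and Zenklusen within quasi-polynomial time.

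### 7.2 Hardness of Global RL

**Theorem 7.2 (Matching Lower Bounds).** *There is an absolute constant $C$ with the following property. Let $1\le K<H$, and consider a randomized algorithm that makes at most $n^K$ queries on GMDPs of horizon $H$.*

*i) For supermodular rewards of curvature at most $k^G$, its ratio is at most $\beta_K$, even with deterministic dynamics.*

*Suppose also that $H\ge\big(CK(d/\varepsilon)^7\big)^d$ for an integer $d\ge1$ and some $\varepsilon\in(0,1)$. Then, for submodular rewards of curvature at most $k_Q$:*

*ii) with deterministic dynamics, its ratio is at most $1-k_Q+\alpha_dk_Q+\varepsilon$, even when $n\le H^6$;*

*iii) with stochastic dynamics, its ratio is at most $1-k_Q+\frac{k_Q}{d+1}+\varepsilon$.*

The proof is in Appendix C. In part *iii*, a random transition tests whether the earlier actions form a codeword. A policy must use a codeword to avoid overlap with its future rewards, but only one hidden codeword pays off.

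Let $\rho_{\rm det}$ and $\rho_{\rm st}$ be the suprema of the ratios achievable at horizon $H$ with budget $n^K$, for deterministic and general dynamics respectively. The budget may count either time or queries.

**Corollary 7.3 (Optimal Ratios).** *Fix the curvature bounds and let $H\to\infty$.*

*i) If $K=H^{o(1)}$ and $K$ exceeds a suitable absolute constant, both ratios tend to $1-\max\{k_Q,k^G\}$.*

*ii) If $K=\lceil H^\theta\rceil$ with $\frac1{d+1}<\theta<\frac1d$, then*
$$\rho_{\rm det}\to\min\{1-k_Q+\alpha_dk_Q,\ 1-k^G\},\qquad \rho_{\rm st}\to\min\Big\{1-k_Q+\frac{k_Q}{d+1},\ 1-k^G\Big\}.$$

*iii) If $G=0$, $\log\log H=o(\log K)$ and $\log K=o(\log H)$, then*
$$\rho_{\rm det}=1-k_Q+(2+o(1))\,k_Q\frac{\log K}{\log H},\qquad \rho_{\rm st}=1-k_Q+(1+o(1))\,k_Q\frac{\log K}{\log H}.$$

## 8 Related Work

**Curvature and BP Maximization.** The ratio $1-k_Q$ for trajectory rewards appears in Prajapat et al. (2024) and De Santi et al. (2024). Sviridenko et al. (2017) split off a modular part and optimize it without loss. They also give a simple $(1-c)$-approximation for general functions of curvature $c$ over matroids, of which Theorem 7.1*i* is the natural analogue. Bai and Bilmes (2018) proved the $1-k^G$ barrier under a cardinality constraint, and De Santi et al. stated a version for GRL. Theorem 7.2*i* is a quantitative form, based on a hidden matroid in the style of Svitkina and Fleischer (2011).

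**Submodular Planning.** RTO places the tabular greedy method of Streeter et al. (2009), with the time-varying weights of Feldman (2021), inside the recursion of Chekuri and Pál. The closest precursor of CPO is the algorithm of Rohwedder and Zenklusen, who build random linear upper bounds from conditionally sampled paths. Lemma 6.2 extends their idea to a schedule that turns out to be optimal. That schedule is a form of binomial checkpointing (Griewank, 1992), and the policy update follows Even-Dar et al. (2009).

**Oracle Lower Bounds.** Our deterministic construction composes a hidden-symmetry gadget (Mirrokni et al., 2008) recursively, in the spirit of Halperin and Krauthgamer (2003). The phases of the stochastic construction are inspired by the online lower bound of Kapralov et al. (2013). Their benchmark knows the future, while ours is itself a policy. We bridge this difference using rank functions like those of Balcan and Harvey (2011), together with the standard random-combination test for interleaved Reed–Solomon codes.

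## 9 Conclusion

We have determined the optimal curvature dependence of GRL at long horizons and how it improves with computation. Three questions remain open here:

- the exact vanishing term for submodular rewards in polynomial time;
- the boundary exponents $\theta=1/d$;
- whether the stochastic lower bound, whose state space is at least exponential in $K$, holds with polynomially many states.

## Appendix A: Proofs

### A.1 Proofs for Sections 5 and 6

*Proof of Lemma 5.1.* (a) Subtracting a modular function preserves submodularity, and (2) gives monotonicity. Subadditivity gives $Q\le w$. Hence
$$\gamma f+(1-k_Q)w=\gamma Q+(1-\gamma)(1-k_Q)w\ge(1-k_Q+\gamma k_Q)Q.$$

(b) The first claim is superadditivity. Let $T$ contain the $K$ times with the largest $\mathbb E_\pi G(v_t)$. Put $a=\mathbb E_\pi G(\tau_T)$ and $b=\sum_{t\notin T}\mathbb E_\pi G(v_t)$. Superadditivity and the choice of $T$ give $a\ge\frac KH(a+b)$. Adding the remaining pairs to $\tau_T$ one at a time and using (2),
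$$(1-k^G)\mathcal J_G(\pi)\le(1-k^G)a+b\le\Big(1-\frac{k^GK}{H}\Big)(a+b).\qquad\square$$

*Proof of Lemma 6.1.* There are $\binom{K+\Lambda}K$ non-increasing sequences over $[\Lambda]$ of length at most $K$. They form a tree under extension. Number them $0,1,\dots$ in lexicographic preorder, keep the numbers up to $H$, and let $p(t)$ be the parent of $t$.

Then $M_t$ consists of the nonempty prefixes of sequence $t$, so $|M_t|\le K$. In preorder, $p(t)$ is $t-1$ or an ancestor of $t-1$, which gives the inclusion.

A time $j$ lies in $I_t$ exactly when $t=j$ or $t$ is a later sibling of a nonempty prefix of $j$. For $j=(x_1,\dots,x_i)$ and $x_0=\Lambda$, the number of such $t$ is at most $1+\sum_{l=1}^i(x_{l-1}-x_l)\le\Lambda$. $\square$

*Proof of Lemma 6.2.* Along any trajectory, $v_j\in Y_{z_j}$ and $C_{z_j^-}\subseteq\bigcup_{i<j}Y_{z_i}$. Therefore
$$\sum_{j\le t}U(z_j)\ge\sum_{j\le t}f\Big(Y_{z_j}\ \Big|\bigcup_{i<j}Y_{z_i}\Big)=f\Big(\bigcup_{j\le t}Y_{z_j}\Big)\ge f(\tau_{[t]}).$$

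Under $\pi$, the lifted states form a Markov chain, and $z_t$ determines $z_{p(t)}$. Condition on an event $z_t=z$ of positive probability. By the Markov property at time $p(t)$, the sets $\tau_{[p(t)]}$ and $\tau_{I_t}$ are then independent, and the former has its law given $z_{p(t)}=z^-$.

By induction on $t$, the pair $(C_{z^-},Y_z)$ thus has the law of $(\tau_{[p(t)]},\tau_{I_t})$ given $z_t=z$. Consequently,
$$\mathbb E\,U(\pi)=\sum_t\mathbb E_\pi f(\tau_{I_t}\mid\tau_{[p(t)]})=\sum_t\sum_{j\in I_t}\mathbb E_\pi f(v_j\mid\tau_{[j-1]})\le\Lambda\,\mathbb E_\pi f(\tau).\qquad\square$$

### A.2 Proofs for Section 7

*Proof of Theorem 7.1i.* The local rewards sum to $(1-k_Q)w+G_\emptyset\le F$. A Markovian policy maximizes the expectation of this sum among all policies. Compare it with $\pi^\star$, using Lemma 5.1 with $\gamma=0$ and $K=0$. $\square$

*Proof of Theorem 7.1ii.* Lift $\pi^\star$ by letting it first select the set $T$ of Lemma 5.1(b). Since $w(\tau)\le HQ(\tau)$, we have $B\le H\mathcal J^\star$. If $B=0$, the claimed lower bound is nonpositive, so assume $B>0$.

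**Capping.** We claim that every sampled reward satisfies
$$\bar U(\pi^\star)\ge\mathbb E_{\pi^\star}f(\tau)-\eta ZB.\tag{4}$$
Call $z$ capped if $\bar U(z)<U(z)$. If some capped state has $\Pr_{\pi^\star}(z)\ge\eta\,\omega(z)$, then $\bar U(\pi^\star)\ge B\ge\mathbb E_{\pi^\star}f(\tau)$, and (4) holds.

Otherwise, let $W(z)$ be the largest expected $w$-reward from $z$ onward, including the current pair. A policy can first maximize the probability of reaching $z$ and then collect $W(z)$, so $\omega(z)W(z)\le B$. Apply Lemma 6.2 to the part of the trajectory before its first capped state, and bound the rest by $w$. This gives
$$\mathbb E_{\pi^\star}f(\tau)\le\bar U(\pi^\star)+\sum_{z\text{ capped}}\Pr\nolimits_{\pi^\star}(z)W(z)\le\bar U(\pi^\star)+\eta ZB .$$

**Regret.** We have $\omega(z)\ell(z)\le B$, and hence $\omega(z)R^j(z)\le2B/\eta$. Under any continuation, the probability of reaching $z'$ from $z$ is at most $\omega(z')/\omega(z)$. Thus $q^j(z,a)$ lies in the range used by Algorithm 2.

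For arbitrary gains in $[0,1]$ on $A$ actions, tuned exponential weights has regret at most $\sqrt{N\ln A/2}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Telescoping the value function of $\pi^j$ along a trajectory of $\pi^\star$ gives
$$R^j(\pi^\star)-R^j(\pi^j)=\sum_{z,a}\Pr\nolimits_{\pi^\star}(z,a)\Big(q^j(z,a)-\sum_{a'}\pi^j(a'\mid z)\,q^j(z,a')\Big).$$
Each lifted state has at most $nZ$ actions, and $\Pr_{\pi^\star}(z)\le\omega(z)$. So, for every outcome of the sampling,
$$\frac1N\sum_j\big(R^j(\pi^\star)-R^j(\pi^j)\big)\le\frac{2Z^2B}{\eta}\sqrt{\frac{\ln(nZ)}N}\le\frac\varepsilon2\mathcal J^\star.\tag{5}$$

**Value.** By Lemmas 5.1 and 6.2, $\mathbb E[R^j(\pi^j)\mid\pi^j]\le\mathcal J(\pi^j)$. Combining this with (4), (5) and $\eta ZB\le\varepsilon\mathcal J^\star/2$,
$$\mathbb E\,\mathcal J(\hat\pi)\ge\mathbb E_{\pi^\star}\Big[\frac{f(\tau)}{d+1}+(1-k_Q)w(\tau)+G_T(\tau)\Big]-\varepsilon\mathcal J^\star .$$
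Lemma 5.1 now gives the guarantee. Each $Y_z$ can be sampled by running the lifted chain backward from $z$. An iteration therefore takes time polynomial in $n$ and $Z$, which proves the time bound. $\square$

*Proof of Corollary 7.3.* Either component of a BP reward may be zero, so the supermodular and submodular lower bounds both apply. Also, $\beta_K\to1-k^G$ when $K=o(H)$.

For $x\downarrow0$ we have $1/(1-e^{-x})-1/x\to1/2$. Since $\alpha_d\downarrow0$, it follows that $\alpha_d\sim2/d$.

For *i*, combine Theorem 7.1*i* with Theorem 7.2, which applies to every fixed $d$ and $\varepsilon$ once $H$ is large.

For *ii* and *iii*, run the algorithms with $\varepsilon=1/H$ and parameter $K'=(d+1)\lceil H^{1/(d+1)}\rceil$. This also satisfies the hypothesis for CPO, since
$$\binom{K'+d+1}{d+1}>\Big(\frac{K'}{d+1}\Big)^{d+1}\ge H.$$

In *ii*, we have $K'=o(K)$, and Theorem 7.2 applies with the same $d$ and any fixed $\varepsilon$.

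In *iii*, use $d=\lceil\log H/\log(K/\log^2H)\rceil$ for the algorithms, so that again $K'=o(K)$. For the lower bounds, use $\varepsilon=\log^{-2}H$ and $d=\lfloor\log H/\log(CK\log^{21}H)\rfloor$. Both values of $d$ are $(1+o(1))\log H/\log K$, and both errors are $o(1/d)$. $\square$

## Appendix B: Analysis of the Deterministic Case

*Proof of Theorem 7.1iii.* Every function $g$ passed to Solve is monotone submodular and at most $f$. Every piece considered extends to a trajectory, so its $g$-value is at most $\mathcal J^\star$.

We prove by induction that the output $P$ of $\mathrm{Solve}_h$ satisfies, for every piece $O$ with the same endpoints,
$$g(P)+\ell(P)\ge\alpha_hg(O)+\ell(O)-\Delta_h,\tag{6}$$
where $\Delta_0=0$ and $\Delta_h=r\Delta_{h-1}+r^2\mathcal J^\star/N$.

The case $h=0$ is immediate. For $h\ge1$, consider the endpoint sequence of $O$, which splits it into pieces $O_i$. Put
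$$\alpha=\alpha_{h-1},\qquad X_c=\bigcup_{i:\chi_i\le c}P_{i,\chi_i},\qquad\phi_c=\mathbb E\,g(X_c).$$
Submodularity and monotonicity give
$$\sum_ig_{i,c}(O_i)\ge\mathbb E\sum_ig(O_i\mid X_{c-1})\ge g(O)-\phi_{c-1}.\tag{7}$$

If $i$ is the only index with $\chi_i=c$, then $g(X_c)-g(X_{c-1})$ is the marginal averaged in $g_{i,c}(P_{i,c})$. That marginal is independent of $\chi_i$. The probability that $\chi_i=c$ and another index also has value $c$ is at most $r/N^2$. Since all increments are nonnegative,
$$\phi_c-\phi_{c-1}\ge\frac1N\sum_ig_{i,c}(P_{i,c})-\frac{r^2\mathcal J^\star}{N^2}.\tag{8}$$

Multiply (8) by $\lambda_c\le1$, apply the induction hypothesis to $\lambda_cg_{i,c}$, and use (7). Since $\alpha\lambda_c/N=\lambda_c-\lambda_{c-1}$, we obtain
$$\lambda_c\phi_c-\lambda_{c-1}\phi_{c-1}+\frac1N\sum_i\ell(P_{i,c})\ge(\lambda_c-\lambda_{c-1})\,g(O)+\frac{\ell(O)-\Delta_h}{N}.$$
Sum over $c$. The left side becomes $\mathbb E[g(X_N)+\ell(X_N)]\le g(P)+\ell(P)$. The coefficient of $g(O)$ becomes $1-(1-\alpha/N)^N\ge\alpha_h$. This proves (6).

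Finally, $r^{d+1}\le H^2$ gives $\Delta_d\le2r^{d+1}\mathcal J^\star/N\le\varepsilon\mathcal J^\star$. Apply (6) to the guess matching $\tau^\star$, with $T$ from Lemma 5.1(b). Lemma 5.1 then gives the guarantee.

Each level multiplies the number of calls, and the cost of evaluating the current function, by at most $(nN)^{O(r)}$. Including the initial guesses, the total time is $(n/\varepsilon)^{O(K)}$. $\square$

## Appendix C: Computational Hardness

### C.1 A hiding lemma

**Lemma C.1.** *Fix a CMP. Let $f:2^V\to[0,1]$ be a random monotone submodular function with $f(\emptyset)=0$. Let $g$ be a fixed set function and $w$ a fixed modular function. Suppose that:*

1. *$f(v)\le w(v)$ for all $v$, and $w(\tau)\le1$ for all trajectories;*
2. *for every outcome of $f$, some policy has $\mathbb Ef(\tau)\ge1-\eta$;*
3. *every policy has $\mathbb Eg(\tau)\le\gamma+\eta$;*
4. *every fixed set $X$ has $\Pr[f(X)\ne g(X)]\le\eta/(n^K+1)$.*

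*Then an algorithm making $n^K$ queries has ratio at most $1-k+k\gamma+3\eta$ for submodular rewards of curvature at most $k$.*

*Proof.* Let $Q=(1-k)w+kf$. For $v\notin X$, we have $Q(v\mid X)\ge(1-k)w(v)\ge(1-k)Q(v)$, so the curvature is at most $k$. Also $Q\ge f$, so $\mathcal J^\star\ge1-\eta$.

Run the algorithm and its policy with $g$ in place of $f$, using the same random choices and the same query limit. The queries and the trajectory of this run are independent of $f$. With probability at least $1-\eta$, the functions agree on all these sets, and then the two runs coincide.

The true run therefore has $\mathbb Ef(\tau)\le\gamma+2\eta$. Its ratio $\rho\le1$ satisfies $\rho(1-\eta)\le1-k+k(\gamma+2\eta)$. $\square$

In C.3 and C.4 we put
$$\delta=1/\lceil9d/\varepsilon\rceil,\qquad\eta=3d\delta\le\varepsilon/3.$$
The instances there are layered, and are padded to horizon $H$ by an absorbing state. Only designated reward states, at the times when they can be visited, affect the functions.

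A *level-0 instance* is one reward state $v$, with $f(X)=g(X)=\mathbf 1\{v\in X\}$. Different copies of an instance have disjoint states and independent secrets.

### C.2 Supermodular rewards

*Proof of Theorem 7.2i.* Take $m\ge H$ states, with one action leading to each, so that $n=m$. Choose a trajectory $\tau^\star$ uniformly and define
$$G(X)=|X|-k^G\min\{|X|,\ H,\ K+|X\setminus\tau^\star|\}.$$
The minimum is the rank function of the laminar matroid $\{X:|X|\le H,\ |X\cap\tau^\star|\le K\}$. Hence $G$ is supermodular, with all marginals in $[1-k^G,1]$. It satisfies (2), and $\mathcal J^\star=H-k^GK$.

The function $G_0(X)=|X|-k^G\min\{|X|,H\}$ equals $(1-k^G)H$ on every trajectory. It differs from $G$ only if $|X|<2H$ and $|X\cap\tau^\star|>K$. For fixed $X$, this has probability at most $(2H/m)^{K+1}$.

The coupling in Lemma C.1 bounds the ratio by $\beta_K+(m^K+1)(2H/m)^{K+1}$. Let $m\to\infty$. $\square$

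### C.3 Submodular rewards, deterministic dynamics

*Proof of Theorem 7.2ii.* Put $r=\lfloor H^{1/d}/2\rfloor$ and $m=r^4$. For large enough $C$, we have $\delta r\ge10dK$.

**Dynamics.** A level-$h$ instance has $r$ successive choice states. At the $i$-th, the agent selects a label $a\in[m]$ and traverses a copy $(i,a)$ of the level-$(h-1)$ instance. It then reaches the next choice state, or exits if $i=r$. Level $d$ has length at most $(2r)^d\le H$ and at most $(2rm)^d$ states. Thus $n\le r^{6d}\le H^6$.

**Rewards.** Draw independent uniform secret labels $a_1^\star,\dots,a_r^\star$. Let $\zeta(x)=e^{-x}$ on $[0,\delta]$, continued by its tangent line on $[\delta,1]$. From the functions of the copies, define
$$\mu_1=\frac1r\sum_if_{i,a_i^\star},\qquad\mu_2=\frac1r\sum_i\sum_{a\ne a_i^\star}f_{i,a},\qquad\mu=\frac1r\sum_{i,a}g_{i,a},$$
$$f=\min\{1-\delta,\ 1-\zeta(\mu_1)e^{-\mu_2}\},\qquad g=\min\{1-\delta,\ 1-e^{-\mu}\}.$$

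On $[0,1]\times[0,\infty)$, both partial derivatives of $1-\zeta(x)e^{-y}$ lie in $[0,1]$ and are non-increasing in both variables. Composing it with monotone submodular functions therefore gives a monotone submodular function. Truncation preserves this property.

**Conditions 1–3.** The derivative bound gives $f(v)\le r^{-d}$. Each trajectory visits $r^d$ reward states, so we may take $w(v)=r^{-d}$ on those states.

Since $1-\zeta(x)\ge(1-\delta)x$, following all secret labels earns at least $(1-\delta)^d\ge1-\eta$.

A trajectory enters only one copy for each $i$, so induction gives $g(\tau)\le\alpha_d$.

**Condition 4.** Fix $X$. Call a copy *exposed* if
$$\mu(X)<\ln(1/\delta)\qquad\text{and}\qquad\sum_ig_{i,a_i^\star}(X)>\delta r.$$
If no copy is exposed, then $f(X)=g(X)$ in every copy, by induction. Indeed, either $\mu_1\le\delta$ and the two formulas agree, or $\mu\ge\ln(1/\delta)$ and both equal $1-\delta$, because $\zeta(x)\le e^{-x}$.

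The displayed sum has independent terms in $[0,1]$ and mean $r\mu(X)/m$. By the Chernoff bound $\Pr[S>t]\le(e\,\mathbb ES/t)^t$, a copy is exposed with probability at most
$$\Big(\frac{e\ln(1/\delta)}{\delta m}\Big)^{\delta r}\le(\delta^2m)^{-\delta r}\le r^{-2\delta r}.$$
There are at most $n$ copies, and $(n^K+1)\,n\,r^{-2\delta r}\le r^{18dK-20dK}\le\eta$. Lemma C.1 applies with $\gamma=\alpha_d$. $\square$

### C.4 Submodular rewards, stochastic dynamics

*Proof of Theorem 7.2iii.* Put
$$L=\delta^{-2},\qquad D=7LdK,\qquad r=4LD,\qquad\kappa=D/r=\delta^2/4.$$
Let $q>r$ be a prime and $m=q^D$. We will let $q\to\infty$ with all other parameters fixed.

**The code.** Labels are vectors in $\mathbb F_q^D$. A *codeword* is a set $\{(i,P(i)):i\in[r]\}$, where $P$ is a vector of $D$ polynomials of degree less than $D$. There are $m^D$ codewords, and any two share fewer than $D$ elements.

A *test outcome* is a pair $o=(y,c)$, where $y\in\mathbb F_q^D$ and $c$ is a scalar polynomial of degree less than $D$. There are $m^2$ outcomes. Put
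$$B_o=\{(i,a):\langle y,a\rangle=c(i)\}.$$

**Dynamics.** A level-$h$ instance consists of $L$ phases. Each phase proceeds as follows.

1. As in C.3, for $i=1,\dots,r$ the agent selects a label $a_i$ and traverses a level-$(h-1)$ copy $(i,a_i)$. The state forgets the label when that copy is left.
2. The process moves to a state recording a uniformly random $y\in\mathbb F_q^D$.
3. The agent selects $c$. It enters a separate copy, indexed by $o=(y,c)$, of the remaining phases, or exits if none remain.

Level $d$ has length at most $(4Lr)^d=(112\,dK\delta^{-6})^d$, which is at most $H$ for large enough $C$. Each level multiplies the number of states by $O(m^{2L})$. Hence $n=O(m^{2Ld})$, with a constant independent of $q$.

**Rewards.** Each copy of a phase has a uniformly random secret codeword $A^\star$. We define the function of a phase together with its continuations. The function of a level is that of its first phase.

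Let $f_x$ be the function of the copy $x=(i,a)$. Let $t_o$ be the function of continuation $o$, with $t_o=0$ after the last phase. Inductively, these are monotone submodular, take values in $[0,1]$, vanish at $\emptyset$ and depend on disjoint sets of states. Put
$$\mu=\frac1r\sum_xf_x,\qquad\sigma=\min\{1,\delta\mu\},\qquad b(j)=\delta j-\frac{\kappa j^2}2,$$
$$\psi_o(X)=\min\Big\{1,\ \min_J\Big[b(|J|)+\frac1r\sum_{x\in B_o\setminus\bigcup J}f_x(X)\Big]\Big\}.\tag{9}$$
Here $J$ ranges over sets of at most $4/\delta$ codewords **other than $A^\star$**. In this range, $b(j)\ge\delta j/2$.

For a set $E$ of outcomes, let
$$u(X,E)=\begin{cases}1-\sigma(X),&E=\emptyset,\\[2pt]\frac\delta{1+\delta}(1-\sigma(X))(1-\psi_o(X)),&E=\{o\},\\[2pt]0,&|E|\ge2.\end{cases}$$
Define $f(X)=1-\mathbb E\,u(X,E)$, where $E$ contains each $o$ independently with probability $t_o(X)$. Then $f$ takes values in $[0,1]$ and $f(\emptyset)=0$.

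Define $g$ by the same recursion, but allow **all** codewords in (9). It does not depend on the secrets.

**Step 1: $\psi_o$ is monotone submodular.** Monotonicity is clear. It also gives the submodular inequality for $X,X'$ when either has value $1$.

Otherwise, take minimizers $J,J'$ for $X,X'$. Both have size less than $2/\delta$, so we may use $J\cup J'$ for $X\cup X'$ and $J\cap J'$ for $X\cap X'$. This lowers the sum of the two $b$-terms by exactly $\kappa|J\setminus J'||J'\setminus J|$.

Consider the total contribution of an element $x\in B_o$ to the two sums.

- If $x$ is covered by neither $J$ nor $J'$, it does not increase, by submodularity of $f_x$.
- If $x$ is covered by exactly one of them, it does not increase, by monotonicity.
- If $x$ is covered by $J\cap J'$, it remains zero.
- Otherwise, $x$ lies in a codeword of $J\setminus J'$ and in one of $J'\setminus J$, and it increases by at most $1/r$.

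At most $D|J\setminus J'||J'\setminus J|$ elements are of the last kind. Since $\kappa=D/r$, the saving in the $b$-terms pays for them.

Formula (9) also shows that every increment of $\psi_o$ is at most the corresponding increment of $\mu$.

**Step 2: $f$ is monotone submodular.** Regard $u$ as a set function on the outcomes and the states of the copies $x$. It is non-increasing. We check that it is supermodular for each type of pair.

*Two states.* For fixed $E$, the function $u$ is a product of nonnegative, non-increasing supermodular functions, and is therefore supermodular.

*Two outcomes.* Adding an outcome lowers $u$ by at least $(1-\sigma)/(1+\delta)$ when $E=\emptyset$. It lowers $u$ by at most $\delta(1-\sigma)/(1+\delta)$ when $|E|=1$, and by zero afterwards.

*A state and an outcome.* We need $u(X,E)-u(X,E\cup\{o\})$ to be non-increasing in $X$, for $o\notin E$. This is clear if $E\ne\emptyset$. For $E=\emptyset$, the difference is
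$$\frac{(1-\sigma)(1+\delta\psi_o)}{1+\delta}.$$
If adding a state makes $\sigma=1$, this falls to zero. Otherwise, $\sigma$ rises by some $\Delta\ge0$, and $\delta\psi_o$ rises by at most $\Delta$, by Step 1. The claim follows from
$$(1-\sigma-\Delta)(1+\delta\psi_o+\Delta)\le(1-\sigma)(1+\delta\psi_o).$$

Thus $1-u$ is monotone submodular. We obtain $f$ from it by eliminating the outcomes one at a time, each time replacing a function $\varphi$ by
$$(X,X')\mapsto(1-t_o(X'))\,\varphi(X)+t_o(X')\,\varphi(X\cup\{o\}),$$
where $X'$ is a set of states of continuation $o$. For fixed $X'$, this is a convex combination of monotone submodular functions. The marginal of a state $v$ of the continuation is $t_o(v\mid X')\,\varphi(o\mid X)$, which is nonnegative and non-increasing in both sets. Each replacement therefore preserves monotonicity and submodularity.

**Step 3: singletons.** A state $v$ in copy $x$ has $f(v)=\delta f_x(v)/r$. A state in continuation $o$ has $f(v)=t_o(v)/(1+\delta)$. So singleton values do not depend on the secrets. Since $\sum_{j\ge0}\delta(1+\delta)^{-j}=1+\delta$, their sum along a level-$d$ trajectory is at most $(1+\delta)^d$.

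**Step 4: the informed policy.** On a trajectory with outcome $o$, we have $\mu\le1$, and only $t_o$ can be nonzero. The definition of $f$ reduces to
$$f=\delta\mu+(1-\delta\mu)\,\frac{1+\delta\psi_o}{1+\delta}\,t_o.\tag{10}$$
The same identity holds for $g$ with its own ingredients.

In every phase, let the policy play the secret codeword, with polynomial $P$, and answer $c=\langle y,P\rangle$. Then $A^\star\subseteq B_o$. A permitted $J$ covers at most $D|J|$ elements of $A^\star$, and $b(|J|)\ge\kappa|J|$. Hence $\psi_o=\mu$, and (10) gives
$$f\ge\delta\mu+(1-\delta)\,t_o.$$
Over $L$ phases, the policy retains a fraction $1-(1-\delta)^L\ge1-\delta$ of its guarantee at the previous level. Thus $f(\tau)\ge(1-\delta)^d$ surely.

**Step 5: every policy is poor for $g$.** Fix the labels $a_1,\dots,a_r$ of a phase and a set $S\subseteq[r]$. The vectors $y$ for which $(\langle y,a_i\rangle)_{i\in S}$ agrees with a polynomial of degree less than $D$ form a subspace.

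If this subspace is all of $\mathbb F_q^D$, then taking unit vectors shows that $\{(i,a_i):i\in S\}$ lies in a codeword. Otherwise, it contains the random $y$ with probability at most $1/q$.

The labels are chosen before $y$ is drawn. So, under any policy and except with probability $H2^r/q$, the following holds in every phase visited: whatever $c$ is selected, the chosen pairs $(i,a_i)$ in $B_o$ lie in a single codeword. Using that codeword in the version of (9) for $g$ gives $\psi_o\le b(1)\le\delta$.

Consider such a trajectory, and suppose its level-$(h-1)$ copies have $g$-value at most $\gamma\le1$. By (10),
$$g\le\delta\gamma+(1-\delta\gamma)\,\frac{1+\delta^2}{1+\delta}\,t_o.$$
Iterating backward from $t_o=0$, the value never exceeds the fixed point
$$\frac{(1+\delta)\gamma}{1-\delta+\gamma+\delta^2\gamma}\le\frac{1+\delta}{1-\delta}\cdot\frac\gamma{1+\gamma}.$$
Starting from $\gamma=1$ at level $0$, induction gives
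$$g(\tau)\le\Big(\frac{1+\delta}{1-\delta}\Big)^d\frac1{d+1}.$$

**Step 6: hiding.** Fix $X$. For each copy of a phase and each outcome, fix a minimizer $J$ in the computation of $g(X)$. These minimizers do not depend on the secrets. If none contains the secret of its phase, then induction through the construction gives $f(X)=g(X)$.

A union bound gives $\Pr[f(X)\ne g(X)]\le nm^2(4/\delta)\,m^{-D}$. Therefore
$$(n^K+1)\Pr[f(X)\ne g(X)]=O\big(m^{2Ld(K+1)+2-7LdK}\big)\longrightarrow0 .$$

**Step 7: conclusion.** Divide $f$ and $g$ by $(1+\delta)^d$, and put $w(v)=f(v)$. We verify the conditions of Lemma C.1 for large $q$.

Step 3 gives condition 1. Step 4 gives a value of at least $1-2d\delta$, and hence condition 2. Step 5 gives
$$\mathbb Eg(\tau)\le\frac{(1-\delta)^{-d}}{d+1}+\delta\le\frac1{d+1}+3\delta,$$
which is condition 3 with $\gamma=1/(d+1)$. Step 6 gives condition 4.

The ratio is therefore at most $1-k_Q+k_Q/(d+1)+\varepsilon$. $\square$
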